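# κ-Optimal Incomplete Cholesky Factors Cannot Be Approximated, Even for Five-Point Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** An incomplete Cholesky preconditioner consists of a triangular sparsity pattern and the values placed in it. For the $\omega$-condition number of the inverse, the best values are given by an explicit formula. We show that for the classical condition number $\kappa$ no efficient method comes close to the best values, unless NP = RP.

Our main result concerns five-point positive definite matrices on an $N\times N$ grid in the natural ordering. Suppose that some zero-fill factor achieves $\kappa=O(1)$. It is still hard to find: (i) a zero-fill factor with $\kappa<2^{N^c}$; or (ii) for any $k\geq1$, a factor with level-$k$ fill and $\kappa<N^{2-\varepsilon}/(k+1)^2$.

For general patterns of depth $d$ we determine the best polynomial-time guarantee, up to a constant factor in the exponent. One semidefinite program achieves $(\kappa^*)^{2d}$, where $\kappa^*$ is the optimum, while achieving $(\kappa^*)^{cd}$ is hard.

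## 1 Introduction

Incomplete factorizations are among the most widely used preconditioners for positive definite systems [14]. Their entries come from heuristics, and it is natural to ask for the best entries instead. The answer depends on the measure of conditioning.

Jung, Torregrosa-Belén and Wolkowicz [11] advocate $\omega$, the ratio of the arithmetic and geometric means of the eigenvalues. One of their main arguments is that $\omega$-optimal triangular preconditioners have explicit formulae, which are not available for $\kappa$. This leaves open whether $\omega$ is only a convenience, or whether optimizing $\kappa$ is really out of reach. We prove the latter, even for very coarse approximation and even when a great deal of extra fill is allowed.

### 1.1 Background and Preliminaries

For $M\succ0$ of order $n$, let
$$\kappa(M)=\frac{\lambda_{\max}(M)}{\lambda_{\min}(M)},\qquad \omega(M)=\frac{\operatorname{tr}(M)/n}{\det(M)^{1/n}}.$$
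A *pattern* is a set of lower triangular positions that includes the diagonal. A *factor* is a nonsingular real matrix $U$ supported on the pattern. It defines the preconditioner $U^TU$ for $A\succ0$. Numbering the unknowns backwards gives the familiar form $LL^T$. We study
$$\kappa_A(U):=\kappa(U^{-T}AU^{-1})=\kappa(UA^{-1}U^T),\qquad \kappa^*:=\min_U\kappa_A(U).\tag{1.1}$$
The minimum is attained, by scaling and compactness. With $A^{-1}$ regarded as the data, (1.1) is also the $\kappa$ version of the triangular scaling problems in [11].

Greenbaum and Rodrigue [9] studied $\kappa$-optimal preconditioners of given sparsity numerically for the five-point Laplacian. For the diagonal pattern, (1.1) is a semidefinite program [17], fast approximation algorithms are known, and Jacobi scaling achieves $(\kappa^*)^2$ [10]. Thus both measures are tractable in the diagonal case, and [8] compares them there. The measure $\omega$ goes back to [6, 12].

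We know of no earlier published hardness result for (1.1). The closest results are the following.

- Choosing an ordering with minimum fill is NP-hard [23]. In (1.1) the ordering and pattern are given.
- Trifonov, Muravleva and Oseledets [19] show that message-passing networks can fail to produce good sparse factors. Our obstruction applies to all polynomial-time algorithms.
- Bansal and Xu [2] prove strong inapproximability for A- and E-optimal design under partition constraints, in contrast to the determinant criterion. Their choices are discrete, while ours are unrestricted real numbers.
- Our construction can be read as a structured feedback problem. Several such problems are NP-hard [3].

### 1.2 Notation

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The $j$-th row of $Y$ is $Y_j$, and rows are identified with linear forms. A $\theta$-*net* of a set is a subset that comes within distance $\theta$ of each of its points. The unit ball of an $s$-dimensional normed space has one of size at most $(3/\theta)^s$, for $\theta\le1$.

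The *depth* of a pattern is the largest $d$ for which there are $p_1>\dots>p_d$ with every $(p_i,p_{i+1})$ in the pattern. It is the number of sequential stages in a triangular solve.

The grid $[N]^2$ is ordered row by row, $e_1,e_2$ are its unit steps, and distances in it are in the maximum norm. A *five-point matrix* couples $p$ only to $p$, $p\pm e_1$ and $p\pm e_2$. A *zero-fill factor* has row $p$ supported on $\{p,p-e_1,p-e_2\}$. A lower triangular factor has *range* $k$ if it couples only points at distance at most $k$. Level-$k$ fill has range at most $k+1$, and the complete Cholesky factor has range less than $N$.

### 1.3 Outline and Main Results

Section 2 recalls the $\omega$-optimal factor and shows that it can be exponentially ill-conditioned while $\kappa^*$ is bounded. Theorem 2.4 then gives an algorithm with the dimension-free guarantee $(\kappa^*)^{2d}$.

Section 3 contains the core of the lower bound. A formula is encoded in a chain of linear maps with free parameters. A satisfying assignment makes every link vanish. If the formula is far from satisfiable, some signal grows exponentially along the chain for *every* real choice of the parameters. Corollary 3.7 deduces that the exponent in Theorem 2.4 has the right order.

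Section 4 embeds the chain in a five-point matrix and proves our main result, Theorem 4.1. Section 5 discusses its scope.

## 2 Optimal Triangular Preconditioning: $\omega$ vs $\kappa$

### 2.1 The $\omega$-Optimal Factor

**Fact 2.1** ([12]; see also [11, 13]). *Let $\Sigma=A^{-1}$. For any pattern, $\omega(U\Sigma U^T)$ is minimized by choosing each row $u^T=U_p$ to minimize $u^T\Sigma u/u_p^2$ on its support $S$, scaled so that $u^T\Sigma u=1$. Thus $u_S$ is proportional to column $p$ of $(\Sigma_{S,S})^{-1}$.*

Since $\omega\le\kappa\le4\omega^n$ [6], this factor has $\kappa_A(U)\le4(\kappa^*)^n$.

### 2.2 Triangular Families

A *triangular family* of order $\nu$ is
$$F(\mu)=F_0-\operatorname{Diag}(\mu)Y,\qquad \mu\in\mathbb R^\nu,$$
where $F_0$ is rational and unit lower triangular, and $Y$ is strictly lower triangular with entries in $\{0,1\}$. It has $g$ *stages* if the indices split into $g$ consecutive groups for which $F_0-I$ and $Y$ are strictly block lower triangular. Every such family can be realized as an instance of (1.1).

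**Lemma 2.2.** *Given a family with $g$ stages and an integer $W\ge1$, one can construct in polynomial time a matrix $A=C^TC$ of order at most $2\nu$ and a pattern of depth at most $2g$ such that:*

1. *for each $\mu$, some factor satisfies $\|UC^{-1}-F(\mu)\oplus I\|\le\|\mu\|_\infty/W$, after a permutation of the indices;*
2. *if $\sigma_{\min}(F(\mu))\le s$ for all $\mu$, then $(\kappa^*)^{-1/2}\le s+(1+\|F_0\|)/W$.*

*Proof.* Use unknowns $z_1,\dots,z_\nu$, and insert an unknown $z'_j$ just before $z_j$ whenever $Y_j\ne0$. Put $\xi=F_0^{-1}z$. The rows of $C$ are the forms $\xi_j$ and $W(z'_j-Y_j\xi)$. In the pattern, the row of $z_j$ may use $z_j$ and $z'_j$. The row of $z'_j$ may use $z'_j$ and all $z_i$ from earlier stages. The depth is at most $2g$.

For Item 1, take the rows $z_j-\mu_jz'_j$ and $W(z'_j-Y_j\xi)$.

For Item 2, scale a factor so that $\|UC^{-1}\|=1$, and write the row of $z_j$ as $a_jz_j-\alpha_jz'_j$. Its part in the variables $\xi$ is $a_j(F_0)_j-\alpha_jY_j$. Hence $0<|a_j|\le1$ and $|\alpha_j|\le1+\|F_0\|$. These $\nu$ rows of $UC^{-1}$ therefore equal $[\operatorname{Diag}(a)F(\mu)\ \ 0]$, with $\mu_j=\alpha_j/a_j$, up to an error of norm at most $(1+\|F_0\|)/W$. This gives the bound on $\sigma_{\min}(UC^{-1})$. ∎

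**Example 2.3** (Failure of the $\omega$-optimal factor). Let $S$ be the lower shift, $F_0=I+\frac32S$ and $Y=S^2$. The choice $\mu_j=-\frac9{16}$ gives $(I+\frac34S)^2$, whose singular values lie in $[\frac1{16},\frac{49}{16}]$. So $\kappa^*\le2\cdot7^4$ for large $W$.

The rows $(F_0)_j$ and $Y_j$ are orthogonal, so Fact 2.1 selects $\mu=0$. Since $F_0^{-1}$ has an entry of modulus $(3/2)^{\nu-1}$, the $\omega$-optimal factor has $\kappa_A(U)\ge(9/4)^{\nu-1}$.

### 2.3 A Dimension-Free Guarantee for $\kappa$

The case $d=1$ of the next theorem is the bound for Jacobi scaling in [10], and we choose the diagonal in the same way.

**Theorem 2.4.** *For every $A\succ0$ and every pattern of depth $d$, one semidefinite program yields a factor with $\kappa_A(U)\le(\kappa^*)^{2d}$. A factor within twice this bound can be computed in polynomial time.*

*Proof.* Group the indices by the length of the longest chain that starts at them. After a symmetric permutation, every factor is block lower triangular with $d$ diagonal blocks, each of which is a diagonal matrix. Write $A=C^TC$ with $C$ lower triangular, and put $T=UC^{-1}$, so that $T_{ii}=U_{ii}C_{ii}^{-1}$.

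Fix a positive diagonal for $U$ so that all rows of all $T_{ii}$ have norm one. Choose the remaining entries to minimize $\|T\|$, that is, to minimize $\tau$ subject to
$$\begin{bmatrix}\tau A&U^T\\U&I\end{bmatrix}\succeq0.$$

Let $K=\sqrt{\kappa^*}$, and scale an optimal $T^*$ to have singular values in $[1/K,1]$. By block triangularity, the singular values of its diagonal blocks lie in the same interval. So do their row norms. Hence $ET^*$ is feasible for some diagonal $E$ with entries of modulus in $[1,K]$. It follows that
$$\|T\|\le K,\qquad\sigma_{\min}(T_{ii})\ge1/K.$$

Given a unit vector $v$, normalize its nonzero blocks to get orthonormal vectors $v_1,\dots,v_{d'}$, with $d'\le d$. Each $Tv_i$ is at distance at least $1/K$ from the span of the later ones. So the singular values of $T$ restricted to $\operatorname{span}\{v_i\}$ have product at least $K^{-d'}$. Each is at most $K$, which gives $\|Tv\|\ge K^{1-2d}$. Therefore $\kappa_A(U)\le K^{4d}$.

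The constraint bounds $U$ in terms of $\tau\|A\|$, and accuracy to polynomially many bits loses at most a factor two. The ellipsoid method provides this accuracy. ∎

## 3 A Hard Triangular Family

### 3.1 Preliminaries

We use three known results. A *formula* is a 3CNF formula with three distinct variables in each clause and five occurrences of each variable. We assume throughout that it is sufficiently large.

**Fact 3.1** ([7]). *There is $\delta>0$ such that it is NP-hard to distinguish satisfiable formulae from those in which every assignment violates at least a fraction $\delta$ of the clauses.*

We call the latter formulae *far*.

**Fact 3.2** ([18, 20]). *There are absolute constants $C_0\ge1$ and $c_0>0$ for which the following hold.*

1. *An $m\times m$ matrix of independent uniform signs has norm at most $C_0\sqrt m$ with probability at least $1-2e^{-m}$.*
2. *For a fixed matrix $H$ and a vector $\zeta$ of independent uniform signs,*
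$$\Pr\left(\|H\zeta\|<\tfrac12\|H\|_F\right)\le2\exp\left(-c_0\|H\|_F^2/\|H\|^2\right).$$

**Fact 3.3** ([16, 21]). *A list of $s$ real polynomials of degree at most $\Delta\geq1$ in $\nu$ variables takes at most $(O(s\Delta))^\nu$ sign patterns in $\{-,0,+\}^s$.*

### 3.2 One Round

Introduce a real unknown $u_{c,\lambda}$ for each clause $c$ and literal $\lambda\in c$, and an unknown $v_\lambda$ for each literal. With $\bar\lambda$ the negation of $\lambda$, consider the equations
$$\text{(I)}\ \sum_{\lambda\in c}u_{c,\lambda}-1=0,\qquad\text{(II)}\ v_\lambda+v_{\bar\lambda}-1=0,\qquad\text{(III)}\ u_{c,\lambda}v_{\bar\lambda}=0.$$
Number them $1,\dots,m$. Then $m$ is proportional to the number of clauses.

We place their residuals on the diagonal of a matrix, using each unknown as a multiplier only once. For $f\in\mathbb R^m$, set
$$a=\operatorname{Diag}(u)Pf,\qquad b=\operatorname{Diag}(v)(Qf+Ja).\tag{3.1}$$
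Here $P,Q,J$ are the following $0/1$ matrices:

- $(Pf)_{c,\lambda}$ is the sum of $f_i$ over the two equations $i$ that contain $u_{c,\lambda}$;
- $(Qf)_\lambda=f_i$, where $i$ is the equation of type (II) that contains $v_\lambda$;
- $(Ja)_{\bar\lambda}=\sum_{c\ni\lambda}a_{c,\lambda}$.

According to the type of equation $i$, define output $i$ as
$$\text{(I)}\ \sum_{\lambda\in c}a_{c,\lambda}-f_i,\qquad\text{(II)}\ b_\lambda+b_{\bar\lambda}-f_i,\qquad\text{(III)}\ b_{\bar\lambda}.$$
When $f$ is the $i$-th unit vector, output $i$ is the residual of equation $i$.

The map from $f$ to the outputs also has off-diagonal entries. For each position $(i,i')$, $i\ne i'$, whose entry is not identically zero, introduce an unknown $w_{ii'}$ and add $s_{ii'}=w_{ii'}f_{i'}$ to output $i$. Write this as
$$s=\operatorname{Diag}(w)Ef.\tag{3.2}$$

The outputs now form a fixed linear function $\Phi(f,a,b,s)$. Substituting (3.1) and (3.2) gives $\Gamma f$, where the entries of $\Gamma=\Gamma(u,v,w)$ are polynomials of degree at most two. Each of $P,Q,J,E,\Phi,\Gamma$ has $O(1)$ nonzero positions per row and column. In particular, the first five have norm $O(1)$.

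**Lemma 3.4.** *There is an absolute constant $\alpha>0$ for which the following hold.*

1. *If the formula is satisfiable, then $\Gamma=0$ for some $(u,v,w)$ with entries $O(1)$.*
2. *If it is far, then for each real $(u,v,w)$ there is a matrix $Z$ with at least $\alpha m$ orthonormal rows such that $\|\Gamma f\|\ge\|Zf\|/20$ for all $f$. For each fixed $\theta>0$, the set of these matrices $Z$ has a $\theta$-net of size $e^{O(m)}$.*

*Proof.* 1. Let $v$ indicate the true literals, and let $u$ select one true literal in each clause. The diagonal of $\Gamma$ vanishes. Choose $w$ to cancel the other entries.

2\. For each variable, declare true the literal with the larger value of $v$, breaking ties arbitrarily. Consider a violated clause, its equation of type (I), and its three equations of each other type. Suppose that all seven residuals have modulus less than $1/20$. Then some $u_{c,\lambda}\ge0.95/3$. Also $v_{\bar\lambda}\ge0.95/2$, because $\bar\lambda$ is true. Their product exceeds $1/20$, a contradiction.

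Each equation serves at most five clauses, so $\Omega(m)$ rows of $\Gamma$ have norm at least $1/20$. Select greedily $\Omega(m)$ of them whose sets of possible nonzero positions are disjoint, and normalize them to form $Z$. There are at most $2^m$ choices of rows, and each row lies on a sphere of bounded dimension. Since the supports are disjoint, approximating each row within $\theta$ approximates $Z$ within $\theta$. ∎

### 3.3 Many Rounds

Composing the matrices $\Gamma$ directly does not amplify the gap, because different rounds can violate different equations. We therefore mix randomly between rounds. Growth of such random products is classical for fixed factors [15]. Here the parameters are unbounded and are chosen *after* the mixing is known. We control them by counting sign patterns, a method familiar from [1].

**Lemma 3.5.** *Fix $\theta\in(0,1)$, and let $t,h\le m$. Let $G(\mu)$ be an $m\times t$ matrix of polynomials of degree at most $2h$ in $O(hm)$ variables. There is a collection $\mathcal V$ of $e^{O(hm\log m)}$ subspaces of dimension at most $t$ with the following property. For every real $\mu$, some $V\in\mathcal V$ is within distance $\theta$ of every unit vector in the range of $G(\mu)$.*

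*Proof.* The case $G(\mu)=0$ is trivial. Otherwise choose a set $\mathcal J$ of columns that form a basis of the range. Then choose a set $\mathcal I$ of $|\mathcal J|$ rows that maximizes $|\det G_{\mathcal I,\mathcal J}|$. The matrix
$$B=G_{:,\mathcal J}(G_{\mathcal I,\mathcal J})^{-1}$$
has the same range and contains an identity submatrix. By Cramer's rule, its entries are ratios of minors and lie in $[-1,1]$.

Round these entries down to multiples of $\theta/m$ to get $B'$, and put $V=\operatorname{range}B'$. A unit vector in the range of $G(\mu)$ is $Bc$ with $\|c\|\le1$, and $\|Bc-B'c\|\le\theta$.

There are at most $4^m$ pairs $(\mathcal I,\mathcal J)$. For each pair, $B'$ is determined by the signs of $O(m^3)$ polynomials of degree at most $2hm$. These are the denominator, and each numerator minus each rounding threshold times the denominator. Fact 3.3 gives the count. ∎

**Theorem 3.6.** *There is an absolute constant $h_0$ for which the following holds. Given a formula and an integer $h$ with $h_0\le h\le m^{1/3}$, a randomized polynomial-time algorithm constructs a triangular family of order $O(hm)$ with $4h+1$ stages. With probability at least $0.9$, we have $\|F_0\|=O(1)$ and:*

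1. *if the formula is satisfiable, then $\|\mu^*\|_\infty$, $\|F(\mu^*)\|$ and $\|F(\mu^*)^{-1}\|$ are $O(1)$ for some $\mu^*$;*
2. *if it is far, then for every real $\mu$, at least three singular values of $F(\mu)$ are at most $2^{-h}$.*

*The implied constants are absolute.*

*Proof.* Put $\theta=\sqrt\alpha/(40C_0)$ and $\Lambda=\lceil80/\theta\rceil$. Let $R_0,\dots,R_h$ be independent $m\times m$ sign matrices, each divided by $\lceil C_0\sqrt m\rceil$. With probability $1-o(1)$, all have norm at most one.

The vector $\xi$ consists of $f_0$, followed by $a_\ell,b_\ell,s_\ell,f_\ell$ for $\ell\in[h]$. The vector $F(\mu)\xi$ consists of $f_0$, followed by
$$\begin{aligned}
&a_\ell-\operatorname{Diag}(u_\ell)Pf_{\ell-1},\\
&b_\ell-\operatorname{Diag}(v_\ell)(Qf_{\ell-1}+Ja_\ell),\\
&s_\ell-\operatorname{Diag}(w_\ell)Ef_{\ell-1},\\
&f_\ell-\Lambda R_\ell\Phi(f_{\ell-1},a_\ell,b_\ell,s_\ell).
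\end{aligned}\tag{3.3}$$
Here $\mu$ collects all $(u_\ell,v_\ell,w_\ell)$, and $Y_j=0$ in the rows without a parameter. This is a triangular family with $\|F_0\|=O(1)$. Write $\Gamma_\ell=\Gamma(u_\ell,v_\ell,w_\ell)$. We establish three claims.

**Claim 1:** *Item 1 holds.*

Use Lemma 3.4, Item 1, in every round. Clearly $\|F(\mu^*)\|=O(1)$. Let $r_\ell$ be the vector (3.3). Since $\Gamma_\ell=0$, its first three lines give
$$\|\Phi(f_{\ell-1},a_\ell,b_\ell,s_\ell)\|=O(\|r_\ell\|).$$
So $\|f_\ell\|=O(\|r_\ell\|)$, and $a_\ell,b_\ell,s_\ell$ have norm $O(\|f_{\ell-1}\|+\|r_\ell\|)$. Summing squares gives $\|\xi\|=O(\|F(\mu^*)\xi\|)$.

From now on the formula is far. Let $t=\lfloor c_1m\rfloor$ and $\rho=\lceil C_1h\log m\rceil$, for a small constant $c_1$ and a large constant $C_1$. For $g_0$ in the span of the first $t$ coordinates, define
$$g_{\ell+1}=\Lambda\Gamma_{\ell+1}R_\ell g_\ell,\qquad0\le\ell<h.$$
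Let $V_\ell(\mu)$ be the space of all resulting vectors $g_\ell$.

**Claim 2:** *With probability $1-o(1)$, the following holds for all $\ell<h$, all $\mu$ and all $Z$ from Lemma 3.4. The restriction of $ZR_\ell$ to $V_\ell(\mu)$ has fewer than $\rho$ singular values in $[0,\theta]$.*

Condition on $R_0,\dots,R_{\ell-1}$. Lemma 3.5 applies to the spaces $V_\ell(\mu)$ and gives a collection $\mathcal V$ that does not depend on $R_\ell$. For each $V\in\mathcal V$, take a $\theta$-net of the $m\times\rho$ matrices with columns in $V$ and spectral norm at most one. Pair its members $X'$ with the members $Z'$ of the net in Lemma 3.4. The total number of pairs is at most
$$e^{O(hm\log m)}(3/\theta)^{t\rho}.\tag{3.4}$$

Consider a pair with $\|X'\|_F\ge\sqrt\rho/2$. The linear map $R\mapsto Z'RX'$ has norm at most one and Frobenius norm at least $\sqrt{\alpha m\rho}/2$. By Fact 3.2,
$$\|Z'R_\ell X'\|_F\ge\frac{\sqrt{\alpha\rho}}{8C_0}=5\theta\sqrt\rho,\tag{3.5}$$
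except with probability at most $2e^{-c_0\alpha m\rho/4}$. For suitable $c_1,C_1$, a union bound over (3.4) and over $\ell$ shows that (3.5) holds for all such pairs with probability $1-o(1)$.

Now suppose that $X$ has $\rho$ orthonormal columns in $V_\ell(\mu)$ and $\|ZR_\ell X\|\le\theta$. Project $X$ onto the corresponding $V$ and move to the nets. This gives $\|X'-X\|\le2\theta$ and $\|Z'-Z\|\le\theta$. Then $\|X'\|_F\ge\sqrt\rho/2$ and $\|Z'R_\ell X'\|\le4\theta$, which contradicts (3.5).

**Claim 3:** *Item 2 holds.*

Fix $\mu$. By Claim 2 and Lemma 3.4, for each $\ell<h$ there is a subspace of initial vectors $g_0$, of codimension less than $\rho$, on which
$$\|g_{\ell+1}\|\ge\frac{\Lambda\theta}{20}\|g_\ell\|\ge4\|g_\ell\|.$$
Their intersection has dimension at least $t-h\rho\ge3$, since $h\rho=O(m^{2/3}\log m)$.

For $g_0$ in this intersection, set $f_0=\Lambda R_0g_0$, and determine $\xi$ by making (3.3) vanish. Then $\|F(\mu)\xi\|\le\Lambda\|g_0\|$. Also $g_h=\Phi(f_{h-1},a_h,b_h,s_h)$, so $\|\xi\|=\Omega(4^h\|g_0\|)$. Thus, for $h\ge h_0$, we have $\|F(\mu)\xi\|\le2^{-h}\|\xi\|$ on a three-dimensional space. ∎

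**Corollary 3.7.** *There are absolute constants $c,d_0>0$ such that the following holds for each fixed $d\ge d_0$. Unless NP = RP, no randomized polynomial-time algorithm achieves $\kappa_A(U)\le(\kappa^*)^{cd}$ on all instances of depth at most $d$.*

*Proof.* Take $h=\lfloor d/9\rfloor$, and apply Lemma 2.2 with $W$ a large multiple of $2^h$. The depth is at most $8h+2\le d$. A satisfiable formula gives $\kappa^*\le\kappa_0$, an absolute constant. A far formula gives $\kappa^*\ge4^{h-1}>2\kappa_0^{cd}$, for suitable $c,d_0$.

We can evaluate $\kappa_A(U)$ to constant relative accuracy in polynomial time, so the algorithm would distinguish the two cases. By Fact 3.1 we would have NP $\subseteq$ BPP, which is equivalent to NP = RP. ∎

## 4 Optimal Conditioning for Five-Point Matrices

The patterns of Lemma 2.2 are artificial. We now turn to the standard pattern, and we also allow the algorithm more fill than the factor it competes with.

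**Theorem 4.1.** *There is an absolute constant $\kappa_0$ with the following property. For every $\varepsilon\in(0,1)$ there are $c>0$ and a randomized polynomial-time algorithm that maps a formula to a rational five-point matrix $A\succ0$ on a grid $[N]^2$. With probability at least $0.9$:*

1. *if the formula is satisfiable, some zero-fill factor has $\kappa_A(U)\le\kappa_0$;*
2. *if it is far, every zero-fill factor has $\kappa_A(U)\ge2^{N^c}$;*
3. *if it is far, then for every $k\ge1$, every factor of range $k$ has $\kappa_A(U)\ge N^{2-\varepsilon}/k^2$.*

*Consequently, unless NP = RP, no randomized polynomial-time algorithm can be guaranteed to beat the bound in Item 2 or Item 3 on the matrices that have a zero-fill factor with $\kappa_A(U)\le\kappa_0$.*

### 4.1 Construction of the Matrix

Take the family of Theorem 3.6 with $h=\lfloor m^{1/3}\rfloor$, and put $z=F_0\xi$. Add two *dummy* variables $z_{-1}=\xi_{-1}$ and $z_0=\xi_0$. For $j\in[\nu]$, define
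$$y_j=\begin{cases}Y_j\xi,&Y_j\ne0,\\\xi_{-1},&Y_j=0,\end{cases}\qquad y'_j=\xi_0.$$
These two forms are orthogonal and have norm at least one.

**A circuit on the grid.** In a *grid circuit*, each cell $p$ is either *free* or a *gate*. A gate has fixed coefficients $\sigma_p,\tau_p$ and residual
$$r_p(x)=x(p)-\sigma_px(p-e_1)-\tau_px(p-e_2).$$
A *zero gate* has $\sigma_p=\tau_p=0$. When all residuals vanish, each cell *holds* a linear form in the values of the free cells.

We need a circuit with bounded coefficients and the following properties.

- The free cells $p_{-1},p_0,\dots,p_\nu$ occur in this order, and $p_j$ holds $z_j$.
- For $j\ge1$, the cells $p_j-e_1$ and $p_j-e_2$ hold $y_j$ and $y'_j$.
- For each $j\ge-1$, some cell $o_j$ holds $\xi_j$.

To build it, regard consecutive cells of an antidiagonal as registers, initially zero. On passing to the next antidiagonal, we may keep the registers in their columns and combine each with its left neighbour. We may instead move all registers one column to the right and combine each with its right neighbour. These steps let us scale a register and add a multiple of an adjacent one. They therefore also let us swap adjacent registers. This is the linear version of the usual planar crossover.

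Introduce the two dummy variables first. For $j=1,\dots,\nu$, compute $y_j,y'_j$ in two adjacent scratch registers and overwrite the second by a free cell. Then compute and store
$$\xi_j=z_j-\sum_{1\le i<j}(F_0)_{ji}\xi_i.$$
We create all free cells in the same register, which puts them in the required order. The circuit fits in $\{2,\dots,N_0\}^2$ with $N_0=\operatorname{poly}(m)$. All unused cells of $[N_0]^2$ are zero gates.

**Stretching.** Put $D=N_0^{\lceil8/\varepsilon\rceil}$ and $N=D(N_0+2)$, so that $D\ge N^{1-\varepsilon/4}$. Move cell $(i,i')$ to
$$p=(Di,\ i+Di'),$$
and call this a *main cell*. For $i,i'\ge2$, connect it to its predecessors by two *wires*, in which each gate copies the previous cell.

- The vertical wire runs from $p-De_2$ up to $p-e_2$.
- The horizontal wire runs right from $p-De_1-e_2$ to $p-e_1-e_2$, and then up to $p-e_1$.

The wires are disjoint apart from their source cells. All other cells of $[N]^2$ are zero gates. The three properties above are preserved.

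**The quadratic form.** Let $W=2^{N^2}$. Main gates get weight $W_p=W$, and all other gates get $W_p=W^3$. Define a nonsingular lower triangular matrix $C$ by $\phi=Cx$, where
$$\phi_p=W_pr_p(x)\ \text{ at gates},\qquad\phi_{p_j}=\xi_j.$$
Here $\xi$ is computed exactly from the values $z_j=x(p_j)$. Norms of linear forms are measured in the coordinates $\phi$.

Call a quantity *negligible* if it is at most $2^{O(N)}/W$. The gate coefficients are bounded, and directed paths have length at most $2N$. Hence each form $x(q)$ has norm $2^{O(N)}$ and differs negligibly from the form that $q$ holds.

Finally, define $A$ by
$$x^TAx=\sum_{\text{gates}}W_p^2r_p(x)^2+\sum_jx(o_j)^2-2W^2\sum_{\text{main gates}}\sigma_p\tau_p\,x(p-e_2)\,r_{p-e_1}(x).\tag{4.1}$$

The only products in the first sum that lie outside the five-point stencil are $x(p-e_1)x(p-e_2)$, at main gates. The last sum replaces each of them by $x(p-e_1-e_2)x(p-e_2)$. So $A$ is a five-point matrix.

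The last sum is negligible relative to $\|\phi\|^2$, because $r_{p-e_1}=\phi_{p-e_1}/W^3$. Thus
$$x^TAx=(1+o(1))\|Cx\|^2\quad\text{uniformly in }x.\tag{4.2}$$
In particular, $A\succ0$. Its entries have polynomially many bits. If the stencil is required to have no zeros, replacing them by $1/W$ preserves (4.2).

### 4.2 Proof of Theorem 4.1

By (4.2), it suffices to study $T=UC^{-1}$. We proceed through four claims.

**Claim 1:** *Item 1 holds.*

At gates, use the rows of $C$. At $p_j$, use $x(p_j)-\mu_j^*x(p_j-e_1)$ if $j\ge1$ and $Y_j\ne0$, and use $x(p_j)$ otherwise. This is a zero-fill factor. After a permutation, $T$ differs negligibly from $F(\mu^*)\oplus I$, so Theorem 3.6 applies.

From now on the formula is far. Scale $U$ so that $\|T\|=1$, and put $K=\|T^{-1}\|$. Then $\kappa_A(U)=(1+o(1))K^2$. The entry $a_j=U_{p_jp_j}$ is also a diagonal entry of $T$, so $0<|a_j|\le1$.

**Claim 2:** *Suppose that, for each $j\ge1$, adding a combination of gate rows of $T$ to row $p_j$ gives a form within $\eta$ of*
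$$a_jz_j+\alpha_jy_j+\beta_jy'_j,\tag{4.3}$$
*for some real $\alpha_j,\beta_j$. Then $1/K\le2^{-h}+N\eta$.*

The forms (4.3) have coefficient matrix $[\,G\ \ \operatorname{Diag}(a)F(\mu)\,]$ for some $\mu$, where the two columns of $G$ belong to the dummy variables. By Theorem 3.6, the second block has three singular values at most $2^{-h}$. So there is a unit vector $\gamma$ with
$$\gamma^TG=0,\qquad\|\gamma^T\operatorname{Diag}(a)F(\mu)\|\le2^{-h}.$$

Combine the modified rows with coefficients $\gamma_j$. The result has norm at most $2^{-h}+\sqrt\nu\,\eta$, and $\nu\le N^2$. As a combination of the original rows of $T$, it has coefficient $\gamma_j$ at $p_j$. Its norm is therefore at least $1/K$.

**Claim 3:** *Item 2 holds.*

For a zero-fill factor, row $p_j$ is
$$a_jx(p_j)+\alpha_jx(p_j-e_1)+\beta_jx(p_j-e_2).$$
Its restriction to vanishing gate residuals is (4.3), and this has norm at most one. Since $\|F_0\|=O(1)$ and $y_j,y'_j$ are orthogonal of norm at least one, we get $\alpha_j,\beta_j=O(1)$.

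Claim 2 now applies with negligible $\eta$ and gives $K\ge2^{h-1}$. For fixed $\varepsilon$, the size $N$ is polynomial in $m$, so $h\ge N^c$ for some $c>0$.

**Claim 4:** *Every factor of range $k$ has $K>D/(k\log^2N)$.*

Suppose not. Then $K\le N$ and $k\le D/\log^2N$. We remove the extra fill from each row $p=p_j$ by local row operations. The use of polynomial approximation to obtain locality follows [5].

Let $B$ be the set of cells that precede $p$ and lie within distance $D/2$ of it. Let $B'$ and $B''$ be its subsets within distance $D/4$ and $D/5$. The set $B$ contains only zero gates and the final segments of the two wires into $p$.

*Local form of the rows.* At a zero gate in $B$, we have $x(q)=\phi_q/W^3$. Along a wire, the difference of two values is $W^{-3}$ times the sum of the intervening coordinates of $\phi$. Each wire meets a square window in consecutive cells.

For $q\in B'\cup\{p\}$, express the values in the window of radius $k$ about $q$ through the coordinates $\phi$ in that window and the last value of each wire in it. Then replace these last values by $x(p-e_1)$ and $x(p-e_2)$. This gives
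$$(Ux)_q=\langle t_q,\phi\rangle+\alpha_qx(p-e_1)+\beta_qx(p-e_2)+U_{qp}x(p)+\mathrm{err}_q.\tag{4.4}$$
Here $t_q$ is supported on cells of $B$ within distance $k$ of $q$. The form $\mathrm{err}_q$ involves only gate coordinates and has norm at most $(|\alpha_q|+|\beta_q|)\sqrt D/W^3$.

Restricting to vanishing gate residuals shows, as in Claim 3, that $\alpha_q,\beta_q=O(1)$. So the error is negligible. Note that $U_{qp}=0$ for $q\in B'$.

*Conditioning of the local rows.* Let $S$ have rows $t_q$, $q\in B'$. If $\phi$ is supported on $B$, then all free values vanish and $x=C^{-1}\phi$ is supported on $B$. Moreover, $\|x\|/\|\phi\|$ is negligible. By (4.4), $\|S\|\le2$ and $\|t_p\|\le2$.

If $\phi$ is supported on $B''$, then so is $x$, because the wires run towards $p$. Among the rows preceding $p$, only those in $B'$ can then be nonzero on $x$. Since $T$ is lower triangular, its leading block before $p$ has an inverse of norm at most $K$. Hence
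$$\|S\phi\|\ge\frac{\|\phi\|}{2K}\qquad\text{for }\phi\text{ supported on }B''.$$

*Elimination.* The matrix $H=S^TS$ couples cells at distance at most $2k$. Its principal submatrix $H''$ on $B''$ has spectrum in $[1/(4K^2),4]$. Let $r=\lfloor D/(20k)\rfloor$. The scaled Chebyshev polynomial $\pi$ of degree $r$ satisfies $\pi(0)=1$ and $|\pi|\le2e^{-r/(2K)}$ on this interval.

The vectors $t_p,Ht_p,\dots,H^rt_p$ are supported in $B''$, since $(2r+1)k\le D/5$. So $H$ may be replaced by $H''$ in computing them. Write $1-\pi(s)=s\psi(s)$, and put $\chi=S\psi(H)t_p$. Then
$$\|t_p-S^T\chi\|=\|\pi(H'')t_p\|\le4e^{-r/(2K)},\qquad\|\chi\|=O(K^2).$$

Subtract $\chi_q$ times row $q$ from row $p$, for each $q\in B'$. By (4.4), the result is within $4e^{-r/(2K)}$, plus a negligible amount, of a form (4.3). Our assumption gives $r/K=\Omega(\log^2N)$. Claim 2 then yields
$$1/K\le2^{-h}+Ne^{-\Omega(\log^2N)}<1/N,$$
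which contradicts $K\le N$. This proves Claim 4.

Since $D\ge N^{1-\varepsilon/4}$, Claim 4 gives Item 3. The final assertion follows as in Corollary 3.7: a factor that beats either bound shows that we are not in the far case. ∎

## 5 Conclusion

For triangular patterns, $\omega$ and $\kappa$ differ fundamentally in computational cost. The $\omega$-optimal factor is explicit. The $\kappa$-optimal factor cannot be approximated within $2^{N^c}$, even for zero fill on a five-point stencil, unless NP = RP. A polynomial gap remains for every range up to $N^{1-\varepsilon}$, although range $N$ already permits the exact factorization. For patterns of depth $d$, the best efficient guarantee is $(\kappa^*)^{\Theta(d)}$.

The results have limits. The reductions are randomized, and we have not estimated $\kappa_0$. The hard matrices have very large contrast in their entries, and the proof does not cover M-matrices. The ordering is fixed, so reordering methods such as nested dissection [4] are not affected. The bounds concern $\kappa$ and do not by themselves bound the number of conjugate gradient steps, which depends on the whole spectrum [22].

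Two questions remain open. Does a comparable gap hold for M-matrices? Can $\kappa_0$ be taken arbitrarily close to one?
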